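# A short proof of the reference prior expansion for exponential families with increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Clarke and Ghosal (2010) expanded, up to an error $o(1)$, the relative entropy between the law of a sample and its Bayes mixture in an exponential family whose dimension $p$ grows with the sample size $n$. They deduced that Jeffreys' prior is the reference prior. We give a short, self-contained proof of their theorem under fewer hypotheses. It uses neither posterior normality nor the maximum likelihood estimator, has no exceptional set of samples, and needs moment conditions only up to order four. It also gives an explicit error bound for finite $n$. In the multinomial model, the permitted growth of $p$ improves from $n^{1/9-\eta}$ to $n^{1/4-\eta}$.

**AMS subject classifications:** Primary 62F15; secondary 62C10.

**Keywords and phrases:** Jeffreys' prior, mutual information, Bayes mixture, increasing dimension, exponential family.

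**Contents**

1. Introduction
2. Setting and assumptions
3. Statements of results
4. Examples
5. Discussion
6. Appendix A: Proof of Lemma 3.3
7. Appendix B: Posterior normality

## 1. Introduction

The Shannon mutual information (SMI) measures how much a sample is expected to reveal about a parameter. It comes from the communication theory of Shannon (1948) and was applied to statistical experiments by Lindley (1956). If the sample $X^n$ has density $f^n_\theta$ and $\theta$ has prior density $\Pi$, the SMI is

$$I(X^n|\Pi)=\int \Pi(\theta)D(f^n_\theta\|m_n)\,d\theta,\qquad m_n=\int f^n_\theta\,\Pi(\theta)\,d\theta,$$

where $D(f\|g)=\int f\log(f/g)$ is the relative entropy.

Bernardo (1979) proposed using the prior that makes the SMI asymptotically largest, and called it the reference prior. For regular models of fixed dimension this is Jeffreys' prior; see Ibragimov and Hasminsky (1973) and Clarke and Barron (1994). The reason is visible in the expansion of Clarke and Barron (1990),

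$$D(f^n_{\theta_0}\|m_n)=A_n(\theta_0)+o(1),\qquad A_n(\theta_0)=\frac p2\log\frac{n}{2\pi e}+\log\frac{\sqrt{\det F(\theta_0)}}{\Pi(\theta_0)},\tag{1.1}$$

in which $F$ is the Fisher information.

Clarke and Ghosal (2010), hereafter CG, proved (1.1) for natural exponential families with $p=p_n\to\infty$. Their argument has three stages. First, ten lemmas building on Ghosal (2000) establish posterior normality on an event of high probability. Second, posterior normality is converted into bounds for $m_n/f^n_{\theta_0}$ on that event. Third, four error terms from the complementary event are controlled through moments of high order.

Later work has addressed neighboring problems. Belloni and Chernozhukov (2014) and Katsevich (2023) weakened the conditions for posterior normality. Barber et al. (2015) and Bhattacharya and Pati (2020) bounded the marginal likelihood in growing dimension. These results hold in probability or on events of high probability, so they do not by themselves determine the expectation in (1.1). Lattimore and Hutter (2014), extending an argument of Clarke and Barron (1990), bounded that expectation directly by Jensen's inequality. Their bound is for fixed $p$, is one-sided, and exceeds $A_n$ by $p/2$. We know of no earlier proof of CG's theorem other than the original.

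The present paper works directly with the ratio $\rho$ of $m_n/f^n_{\theta_0}$ to its Gaussian approximation. The error in (1.1) is exactly $-\mathrm E\log\rho$, and two observations control it. For an upper bound on $\mathrm E\rho$, replacing a quadratic by its tangent turns the contribution of each distant parameter value into an increment of a convex function. For a lower bound on $\log\rho$, the Gaussian measure of a shifted ball gives an estimate valid for every sample, whose expectation requires only a variance. Posterior normality is then a by-product.

Several ingredients are borrowed. The variable $-\log\rho$ is the remainder studied by CG. The Taylor expansion of the cumulant function is that of Portnoy (1988). Convexity along rays is a standard way to control a likelihood far from the truth, used for example by Ghosal (2000) and Barber et al. (2015). The tangent bound is a form of Chernoff's exponential tilting, and the shifted-ball inequality is classical; see Li and Shao (2001). The passage from (1.1) to the SMI follows ideas of Clarke and Barron (1994). Our contribution is to combine these so that the three stages above become unnecessary. All the estimates we need are proved below.

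Section 2 gives the assumptions. Section 3 states the results and derives them from one lemma, which is proved in Appendix A. The proof of the main theorem needs only Section 2, Section 3.1 and Appendix A. Section 4 treats two examples, Section 5 discusses the hypotheses, and Appendix B recovers CG's posterior normality theorem.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\phi$ is the standard normal density on $\mathbb R^p$. The letter $C$ denotes a constant free of $n$, $p$ and $\theta_0$. We write $\Pi$ for both the prior and its density.

## 2. Setting and assumptions

Let $X_1,\dots,X_n$ be independent, with density $f(x|\theta)=\exp[x^T\theta-\psi(\theta)]$ relative to a $\sigma$-finite measure on $\mathbb R^p$, where $\theta\in\Theta\subset\mathbb R^p$. The prior $\Pi$ is a probability density vanishing outside $\Theta$. Fix an interior point $\theta_0$ of $\Theta$ at which $F=\psi''(\theta_0)$ is nonsingular. Expectations without a subscript are taken under $\theta_0$.

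Put $\mu=\psi'(\theta_0)$, choose $J$ with $JJ^T=F$, and define

$$V_i=J^{-1}(X_i-\mu),\qquad \Delta=\frac1{\sqrt n}\sum_{i=1}^nV_i,\qquad \theta_u=\theta_0+\frac{(J^T)^{-1}u}{\sqrt n}.$$

We write $V$ for a generic $V_i$. Both $V$ and $\Delta$ have mean zero and identity covariance, so $\mathrm E\|\Delta\|^2=p$.

In terms of the local parameter $u$, the likelihood ratio is

$$\frac{f^n_{\theta_u}(X^n)}{f^n_{\theta_0}(X^n)}=e^{u^T\Delta-\Lambda(u)},\qquad \Lambda(u)=\log \mathrm E\,e^{u^T\Delta}.$$

The function $\Lambda$ is convex, and it is finite when $\theta_u\in\Theta$. The prior density of $u$ is $w(u)=n^{-p/2}(\det F)^{-1/2}\Pi(\theta_u)$. We set $c=(2\pi)^{p/2}w(0)$, so that $A_n(\theta_0)=-\log c-p/2$.

Let $R>0$ be such that $w$ is positive on the ball $N=\{u:\|u\|\le R\}$. Define

$$B_n=\sup_{\|a\|=1}\mathrm E|a^TV|^3,\qquad B_n^*=\sup_{\|a\|=1,\ u\in N}\mathrm E_{\theta_u}|a^TV|^4,\qquad \omega=\sup_{u\in N}\Big|\log\frac{w(u)}{w(0)}\Big|.$$

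Our bounds involve a local error and a tail error,

$$\varepsilon=\frac{B_nR^3}{\sqrt n}+\frac{B_n^*R^4}{n}+\omega,\qquad \tau=\frac{e^{-R^2/4}}{c}.$$

For the asymptotic statements we follow CG in assuming $p\to\infty$ and $\log n=\mathcal O(\log p)$, and in taking $R=p^{(1+m)/2+\delta}$ for some fixed $m\ge0$ and $\delta>0$. The following conditions are to hold uniformly for $\theta_0$ in a measurable set $S=S_n$. CG take $S=\{\theta_0\in\Theta:\|\theta_0\|\le M\}$, and we keep their labels.

**Conditions MCV (moments).**

- (MCV1) $B_nR^3/\sqrt n\to0$.
- (MCV3) $B_n^*R^4/n\to0$.

**Conditions PDB (prior).**

- (PDB1) $-\log\Pi(\theta_0)\le Cp\log p$.
- (PDB2) $|\log\Pi(\theta)-\log\Pi(\theta_0)|\le K_n\|\theta-\theta_0\|$ whenever $\|\theta-\theta_0\|\le R\sqrt{\|F^{-1}\|/n}$.

**Conditions BF (Fisher information).**

- (BF0′) $\log\det F\le Cp\log p$.
- (BF2) $K_nR\sqrt{\|F^{-1}\|/n}\to0$.

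All six follow from the assumptions in Section 2 of CG. In particular, their (BF0) includes $\|F\|=\mathcal O(p^\alpha)$, which gives (BF0′) because $\det F\le\|F\|^p$. The statement of their Theorem 3.1 does not repeat (BF0), but its proof invokes it, and their Lemma 6.10 uses the bound (BF0′). Section 5 shows that some such condition is necessary. We do not need their (MCV2), (MCV4) or (BF1), nor their requirement $\|F\|/n\to0$.

## 3. Statements of results

### 3.1. No nuisance parameters

Our main result is a finite-sample inequality. Its second assertion contains Theorem 3.1 of CG.

**Theorem 3.1.** *For any $n$, $p$ and $R$ with $R^2\ge8p$ and $\varepsilon<\infty$,*

$$-2\varepsilon-\tau\ \le\ D(f^n_{\theta_0}\|m_n)-A_n(\theta_0)\ \le\ 2\varepsilon+\frac{9p}{R^2}.\tag{3.1}$$

*Consequently, under the conditions of Section 2, uniformly for $\theta_0\in S$,*

$$D(f^n_{\theta_0}\|m_n)=\frac p2\log\frac n{2\pi}-\log\frac{\Pi(\theta_0)}{\sqrt{\det F}}-\frac p2+o(1).\tag{3.2}$$

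Integrating (3.2) gives the SMI. Theorem 3.2 of CG corresponds to the case $\Pi(S)=1$ of the next result. We allow a little mass outside $S$, since (PDB2) at a boundary point of a closed ball forces $\Pi$ to be positive beyond it. Let $\Pi_S$ denote $\Pi$ conditioned on $S$.

**Theorem 3.2.** *Assume the conditions of Section 2 and $\Pi(S)\to1$. Then*

$$I(X^n|\Pi_S)=\frac p2\log\frac n{2\pi e}+\int_S\Pi_S(\theta)\log\frac{\sqrt{\det F(\theta)}}{\Pi_S(\theta)}\,d\theta+o(1).\tag{3.3}$$

*Among densities on $S$, the integral is uniquely maximized by Jeffreys' prior $\Pi_J\propto\sqrt{\det F}$. If $\Pi_S=\Pi_J$, then $I(X^n|\Pi_J)=\sup_QI(X^n|Q)+o(1)$, where $Q$ ranges over all priors on $S$.*

Both theorems rest on bounds for the normalized density ratio

$$\rho=\frac{m_n(X^n)}{f^n_{\theta_0}(X^n)}\cdot\frac{e^{-\|\Delta\|^2/2}}{c}.$$

**Lemma 3.3.** *Let $R^2\ge8p$ and $\varepsilon<\infty$.*

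*Upper bound: $\mathrm E\rho\le e^{2\varepsilon+\tau}$.*

*Lower bound: For every sample,*

$$\log\rho\ \ge\ -\varepsilon-\frac{8p}{R^2}-\frac{(\|\Delta\|^2-p)^2}{2R^2}.$$

The lemma is proved in Appendix A.

*Proof of Theorem 3.1.* Since $\mathrm E\|\Delta\|^2=p$,

$$D(f^n_{\theta_0}\|m_n)-A_n(\theta_0)=-\mathrm E\log\rho .$$

By Jensen's inequality, $\mathrm E\log\rho\le\log\mathrm E\rho\le2\varepsilon+\tau$. This is the left half of (3.1).

For the right half, write

$$\|\Delta\|^2-p=\frac1n\sum_i(\|V_i\|^2-p)+\frac2n\sum_{i<j}V_i^TV_j .$$

The summands have mean zero and are uncorrelated, because the $V_i$ are independent and centered. Also $\mathrm E(V_i^TV_j)^2=p$ for $i\ne j$, and $\mathrm E\|V\|^4\le p^2B_n^*$ by the Cauchy–Schwarz inequality. Hence

$$\mathrm E(\|\Delta\|^2-p)^2\le \frac{p^2B_n^*}{n}+2p\le\varepsilon+2p.$$

Taking expectations in the lower bound of Lemma 3.3 completes the proof of (3.1).

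Now assume the conditions of Section 2. Since $\|\theta_u-\theta_0\|\le\|u\|\sqrt{\|F^{-1}\|/n}$, (PDB2) and (BF2) give $\omega\to0$. Then (MCV1) and (MCV3) give $\varepsilon\to0$. By (BF0′), (PDB1) and $\log n=\mathcal O(\log p)$,

$$-\log c=\frac p2\log\frac n{2\pi}+\frac12\log\det F-\log\Pi(\theta_0)\le Cp\log p.$$

As $R^2\ge p^{1+2\delta}$, both $\tau$ and $p/R^2$ tend to zero. All these limits are uniform on $S$, which proves (3.2). □

*Proof of Theorem 3.2.* For a prior $Q$ on $S$ with mixture $m_Q$, splitting the logarithm gives

$$\int D(f^n_\theta\|m_n)\,dQ(\theta)=I(X^n|Q)+D(m_Q\|m_n).\tag{3.4}$$

Take $Q=\Pi_S$. Then $m_Q\le m_n/\Pi(S)$, so the last term lies between $0$ and $-\log\Pi(S)=o(1)$. On $S$ we have $\log\Pi=\log\Pi_S+\log\Pi(S)$. Substituting (3.2) in (3.4) therefore gives (3.3).

The constant $Z=\int_S\sqrt{\det F}$ is finite, because $\sqrt{\det F}/\Pi$ is bounded on $S$. The integral in (3.3) equals $\log Z-D(\Pi_S\|\Pi_J)$, which identifies the maximizer. If $\Pi_S=\Pi_J$, then $A_n$ is constant on $S$. The left side of (3.4) is then $I(X^n|\Pi_J)+o(1)$ uniformly in $Q$, and it is at least $I(X^n|Q)$. □

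### 3.2. Nuisance parameters present

Suppose that for each value of a nuisance parameter $\xi$, the model is a natural exponential family in $\theta$ with Fisher information $F_{1,1}(\theta,\xi)$ and prior $\Pi(\theta|\xi)$. Let $I_\xi$ be the SMI at fixed $\xi$. The following corresponds to Theorem 3.4 and Corollary 3.5 of CG.

**Corollary 3.4.** *If the hypotheses of Theorem 3.2 hold uniformly in $\xi$, then, uniformly in $\xi$,*

$$I_\xi(X^n|\Pi_S)=\frac p2\log\frac n{2\pi e}+\int_S\Pi_S(\theta|\xi)\log\frac{\sqrt{\det F_{1,1}(\theta,\xi)}}{\Pi_S(\theta|\xi)}\,d\theta+o(1).$$

*The expansion may be integrated against any prior for $\xi$, and its second term is maximized by $\Pi_S(\theta|\xi)\propto\sqrt{\det F_{1,1}(\theta,\xi)}$.*

*Proof.* The constants in (3.1) are absolute, so the errors in the two preceding proofs are uniform in $\xi$. □

The SMI and the integral are both invariant under smooth reparametrization of $\theta$ at fixed $\xi$. The corollary therefore also applies when the natural parameter $\eta(\theta,\xi)$ is a diffeomorphic function of $\theta$, with the conditions checked for $\eta$.

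## 4. Examples

We apply (3.1) to Jeffreys' prior on the cube $S=[-M,M]^p$, with $R=\sqrt p\,\log n$. For $\theta_0\in S$ and $u\in N$, each coordinate of $\theta_u-\theta_0$ is bounded in absolute value by

$$b=\frac R{\sqrt n}\,\sup_{\theta_0\in S}\max_j\sqrt{(F^{-1})_{jj}}.$$

Take $\Pi\propto\sqrt{\det F}$ on $S'=[-M-b,M+b]^p$, so that $\Pi_S=\Pi_J$.

In both examples, on $[-M-1,M+1]^p$ we have $\det F\le1$ and the partial derivatives of $\log\det F$ are bounded by a constant. Suppose that $pb\to0$. Then $\omega\le Cpb\to0$, and dilating $S$ onto $S'$ shows that

$$1/\Pi(S)\le(1+b/M)^pe^{Cpb}\to1.$$

Moreover $1/c\le n^{p/2}(2M+2)^p$, so $\tau\to0$, and clearly $p/R^2\to0$. Thus (3.2) and the conclusions of Theorem 3.2 hold as soon as

$$pb+\frac{B_nR^3}{\sqrt n}+\frac{B_n^*R^4}{n}\to0.\tag{4.1}$$

### 4.1. Independent normal model

For $X\sim N(\theta,I_p)$ we have $F=I_p$ and $b=R/\sqrt n$. Both $B_n$ and $B_n^*$ are bounded when $b$ is. Hence (4.1) holds if $p^3\log^6n=o(n)$. This includes the range $p=\mathcal O(n^{1/3-\eta})$, $\eta>0$, that CG obtain from their general theorem.

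### 4.2. Multinomial model

Let $X$ be the vector of indicators of cells $1,\dots,p$ in one trial with cell probabilities $\pi_0,\dots,\pi_p$. The natural parameters are $\log(\pi_j/\pi_0)$, and on the cubes above every $\pi_j$ lies between $1/(Cp)$ and $C/p$. For $1\le j,k\le p$,

$$F_{jk}=\pi_j1_{\{j=k\}}-\pi_j\pi_k,\qquad (F^{-1})_{jk}=\frac{1_{\{j=k\}}}{\pi_j}+\frac1{\pi_0},\qquad \det F=\prod_{i=0}^p\pi_i .$$

The $j$th partial derivative of $\log\det F$ is $1-(p+1)\pi_j$, which is bounded. Also $b\le CR\sqrt{p/n}$.

When cell $k$ is observed, $\|V\|^2=1/\pi_k-1\le Cp$. This gives $B_n^*\le Cp^2$. Since $\mathrm E(a^TV)^2=1$ for unit vectors $a$, it also gives $B_n\le C\sqrt p$.

Hence (4.1) holds if $p^4\log^6n=o(n)$, whereas CG require $p=\mathcal O(n^{1/9-\eta})$. The gain comes from the smaller bound on $B_n$ and from dropping (MCV4), which led CG to take $m=1$.

## 5. Discussion

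The proof uses three features of the model: $\Lambda$ is convex, $\Lambda$ is nearly quadratic on $N$, and $\|\Delta\|^2$ has variance $o(R^2)$. Since $R$ is free in (3.1), the relation $\log n=\mathcal O(\log p)$ is not essential. For a fixed family and prior, the choice $R=\log n$ gives (1.1) at every interior point where $F$ is nonsingular and $\Pi$ is positive and continuous.

Condition (BF0′) cannot simply be deleted, nor replaced by CG's condition (BF1), which asks that $\log\det F=\mathcal O(p^\alpha)$ for some $\alpha$. To see this, let $n=p^4$ and

$$X\sim N(F\theta,F),\qquad F=\mathrm{diag}(1,\dots,1,e^{p^7}).$$

Put $\theta^*=(p,0,\dots,0)^T$. Let $Q$ be the uniform density on $\{\theta:n(\theta-\theta^*)^TF(\theta-\theta^*)\le1\}$, and take $\Pi=(\phi+Q)/2$. Here $V$ is standard normal and $\|F^{-1}\|=1$, and $\Pi=\phi/2$ on any ball of fixed radius about the origin once $p$ is large. So all of CG's conditions except (BF0) hold uniformly on $\|\theta_0\|\le M$, with $m=0$, $\delta=1/10$, $\alpha=7$ and $K_n=M+1$. At $\theta_0=0$, however, Jensen's inequality gives

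$$D(f_0^n\|m_n)\le\log2+\int\frac n2\,\theta^TF\theta\;Q(\theta)\,d\theta\le\log2+\frac{(p^3+1)^2}2,$$

while $A_n(0)\ge p^7/2$. Thus (1.1) fails.

We do not claim that the rates in Section 4 are optimal. Katsevich (2023) showed that $p^2/n\to0$ suffices for posterior normality, up to a factor depending on the model. Reaching that range in (3.2) would require a finer treatment of the cubic term of $\Lambda$ than the uniform bound used here.

## 6. Appendix A: Proof of Lemma 3.3

By the definitions in Section 2, $\rho=\int q(u)\,du$, where

$$q(u)=\frac{w(u)}c\,e^{u^T\Delta-\Lambda(u)-\|\Delta\|^2/2}=\frac{w(u)}{w(0)}\,e^{\|u\|^2/2-\Lambda(u)}\,\phi(u-\Delta).\tag{6.1}$$

*Local approximation.* Fix $u\in N$ and put $Y=u^TV$. The function $t\mapsto\Lambda(tu)=n\log\mathrm E\,e^{tY/\sqrt n}$ is continuous on $[0,1]$ and smooth on $[0,1)$. Its $k$th derivative is $n^{1-k/2}$ times the $k$th cumulant of $Y$ under $\theta_{tu}$. At $t=0$ the first three cumulants are $0$, $\|u\|^2$ and $\mathrm EY^3$. Under any $\theta$, the fourth cumulant $\mathrm E_\theta(Y-\mathrm E_\theta Y)^4-3(\mathrm{Var}_\theta Y)^2$ lies between $-3\mathrm E_\theta Y^4$ and $16\mathrm E_\theta Y^4$. Taylor's theorem gives

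$$\Big|\Lambda(u)-\frac{\|u\|^2}2\Big|\le\frac{B_nR^3}{6\sqrt n}+\frac{16B_n^*R^4}{24n}\le\varepsilon-\omega,\qquad u\in N.\tag{6.2}$$

By (6.1), for every sample,

$$e^{-\varepsilon}\phi(u-\Delta)\le q(u)\le e^{\varepsilon}\phi(u-\Delta),\qquad u\in N.\tag{6.3}$$

*Upper bound.* Let $u\notin N$ with $w(u)>0$, and let $v$ be the vector of length $R/2$ in the direction of $u$. The tangent inequality $-\|\Delta\|^2/2\le\|v\|^2/2-v^T\Delta$ and the definition of $\Lambda$ give

$$\mathrm E\,q(u)\le\frac{w(u)}c\exp\Big[\frac{R^2}8+\Lambda(u-v)-\Lambda(u)\Big].$$

The increments of a convex function along a line are nondecreasing. Since $u$ lies beyond $2v$, (6.2) yields

$$\Lambda(u)-\Lambda(u-v)\ge\Lambda(2v)-\Lambda(v)\ge\frac{3R^2}8-2\varepsilon.$$

Thus $\mathrm E\,q(u)\le e^{2\varepsilon}\tau\,w(u)$ outside $N$. Using (6.3) inside $N$ and $\int w=1$, we obtain

$$\mathrm E\rho\le e^\varepsilon+e^{2\varepsilon}\tau\le e^{2\varepsilon+\tau}.$$

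*Lower bound.* Let $G=\{z:\|z\|\le R/2\}$, let $y$ be the point of $G$ nearest to $\Delta$, and put $h=\Delta-y$. Since $y+G\subset N$ and $G$ is symmetric, (6.3) gives

$$e^{\varepsilon}\rho\ \ge\ \int_G\phi(z-h)\,dz=e^{-\|h\|^2/2}\int_G\cosh(z^Th)\,\phi(z)\,dz\ \ge\ e^{-\|h\|^2/2}\Big(1-\frac{4p}{R^2}\Big).$$

The last step uses $\cosh\ge1$ and Markov's inequality for $\|z\|^2$. As $4p/R^2\le1/2$, we have $\log(1-4p/R^2)\ge-8p/R^2$.

Finally, either $h=0$, or $\|h\|=\|\Delta\|-R/2>0$ and

$$R\|h\|\le\Big(\|\Delta\|+\frac R2\Big)\|h\|=\|\Delta\|^2-\frac{R^2}4\le\|\Delta\|^2-p.$$

In both cases $\|h\|^2\le(\|\Delta\|^2-p)^2/R^2$, which proves the lower bound. □

## 7. Appendix B: Posterior normality

Nothing above depends on this appendix. The posterior density of $u$ is $\Pi_n^*=q/\rho$, so its normal approximation also follows from (6.2) and (6.3).

**Theorem 7.1.** *Let $R^2\ge8p$. On the event $\|\Delta\|\le R/4$,*

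$$\int|\Pi_n^*(u)-\phi(u-\Delta)|\,du\le4\varepsilon+2\tau+2e^{-R^2/16}.$$

Under the conditions of Section 2, $\tau\le e^{-R^2/16}$ for large $n$. This recovers Theorem 6.1 of CG.

*Proof.* The left side is at most $2$, so assume $\varepsilon\le1/2$. If $\|u\|=tR$ with $t>1$, then convexity, $\Lambda(0)=0$ and (6.2) give

$$u^T\Delta-\Lambda(u)\le \frac{tR^2}4-t\Lambda(u/t)\le t\Big(\varepsilon-\frac{R^2}4\Big)\le\varepsilon-\frac{R^2}4.$$

Together with (6.3), this shows $\rho\le e^\varepsilon(1+\tau)\le e^{\varepsilon+\tau}$. Hence $\Pi_n^*(u)\ge(1-2\varepsilon-\tau)\phi(u-\Delta)$ on $N$. The $L_1$-distance is therefore

$$2\int\big(\phi(u-\Delta)-\Pi_n^*(u)\big)_+du\le4\varepsilon+2\tau+2\int_{\|z\|>3R/4}\phi(z)\,dz.$$

Since $\int e^{\|z\|^2/4}\phi(z)\,dz=2^{p/2}\le e^{R^2/16}$, the last integral is at most $e^{R^2/16-9R^2/64}\le e^{-R^2/16}$. □
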